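\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\done}{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{\textbf{On a short proof of the oracle properties of non-concave
penalized R\'enyi's pseudodistance estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust variable selection in high-dimensional linear regression can be carried
out by adding a non-concave penalty to a loss derived from R\'enyi's
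pseudodistance. The oracle properties of this method were obtained by Castilla,
Ghosh, Jaenada and Pardo (2020) from a second order characterization of local
minimizers, Miranda's existence theorem and a separate boundary argument. In
this paper we derive them from one construction. We minimize the objective
function over a cube and evaluate the first order inequality at two points.
The Newton step gives the weak oracle property, and the true parameter gives
the oracle rates and leads to asymptotic normality. Neither a fixed point
theorem nor a bound on the concavity of the penalty is needed. Two rate
conditions are misprinted in the original statements. We take them in the form
used by the original proofs and give counterexamples to the printed form.
\end{abstract}

\section{Introduction}

Let the responses follow the linear regression model (LRM)
\[
Y_i=x_i^T\beta_0+\sigma_0Z_i,\qquad i=1,\dots,n,
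\]
where, conditionally on the design $\X=(x_1,\dots,x_n)^T\in\R^{n\times p}$, the
$Z_i$ are independent standard normal variables. All probabilities are
conditional on $\X$. The scale $\sigma_0>0$ is unknown and does not vary with
$n$, whereas $\log p$ may grow like a power of $n$. Only $s$ coordinates of
$\beta_0$ differ from zero, $1\le s<p$. A regularization method estimates
$\theta_0=(\beta_0,\sigma_0)$ by a local minimizer of
\begin{equation}\label{Q}
Q(\theta)=L(\theta)+\sum_{j=1}^p p_\lambda(|\beta_j|),\qquad
\theta=(\beta,\sigma)\in\R^p\times(0,\infty),
\end{equation}
for a loss $L$ and a penalty $p_\lambda$. In the terminology of Fan and Li
(2001), it has the oracle properties if it finds the null coefficients and
estimates the others as well as if the support were known.

Lv and Fan (2009) introduced the weak oracle property, which combines sparsity
with a bound in the $\ell_\infty$ norm. Fan and Lv (2011) established both the
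weak and the full property for penalized likelihood under nonpolynomial
dimensionality. They first characterize strict local optima through the local
concavity of the penalty. They then construct the estimator twice: by Miranda's
theorem, an equivalent of Brouwer's fixed point theorem, for the $\ell_\infty$
bound, and by examining the objective function on a sphere for the $\ell_2$
bound. Ghosh and Majumdar (2020) obtained results of the same form for the
density power divergence loss with unknown scale.

A second line of work is the primal-dual witness method of Wainwright (2009),
in which one minimizes on the true support and then checks the remaining
coordinates. Loh and Wainwright (2017) extended it to nonconvex problems, and
Loh (2017) to robust losses. They assume restricted strong convexity of the
loss and a penalty whose concavity is dominated by it. For smooth M-estimators,
Kuchibhotla (2018) derived existence, rates and linear expansions together from
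Banach's fixed point theorem. This requires the Newton map to be a contraction,
which for (\ref{Q}) again restricts the curvature of the penalty.

R\'enyi's pseudodistance (RP) goes back to Jones et al.\ (2001); see also
Broniatowski et al.\ (2012). Castilla, Ghosh, Jaenada and Pardo (2020),
hereafter CGJP, used it as the loss in (\ref{Q}) and called the result the
minimum non-concave penalized RP estimator (MNPRPE). Their main result is that
the MNPRPE has the oracle properties. It is stated in three parts, their
Theorems 8, 9 and 10, and is proved along the lines of Fan and Lv (2011).

In this paper we prove the three parts together. As in the witness method, we
take a minimizer $\hu$ of the restricted objective function $F$, here over a
cube. It satisfies $\nabla F(\hu)^T(v-\hu)\ge0$ for all $v$ in the cube. The
main observation is that if $H$ is positive definite and the Newton step
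$v=\hu-H^{-1}\nabla F(\hu)$ lies in the cube, this inequality reads
$\nabla F(\hu)^TH^{-1}\nabla F(\hu)\le0$. Hence $\hu$ solves the estimating
equations, and a bound on the size of one vector replaces the theorems of
Miranda and Banach. The full oracle property comes from the same inequality
with $v$ the centre of the cube.

Most of the ingredients are known. That a Newton step is a descent direction is
standard in optimization (Bertsekas, 1999), although we have not seen it used
in place of Miranda's theorem in this literature. Testing at the true parameter
is the usual basic inequality, as in Loh and Wainwright (2015). The idea of
obtaining almost sure uniqueness by differentiating with respect to the data is
taken from Cox (2020), and we implement it with the envelope argument of
Danskin (1967). Conditioning a self-normalized sum on absolute values goes back
to Efron (1969). No result of these works or of CGJP is used as a lemma. The
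proofs are collected in the Appendix.

\section{The RP based regularization method}

\subsection{The RP loss function}

Fix $\alpha\ge0$ and write $r_i=(Y_i-x_i^T\beta)/\sigma$. The RP loss is
\[
L(\theta)=
\begin{cases}
-\sigma^{-\alpha/(\alpha+1)}\,\frac1n\sum_{i=1}^n e^{-\alpha r_i^2/2}
 &\text{if }\alpha>0,\\[3pt]
\log(\sigma\sqrt{2\pi})+\frac1{2n}\sum_{i=1}^n r_i^2&\text{if }\alpha=0.
\end{cases}
\]
Put $\kappa(\sigma)=\alpha\sigma^{-(2\alpha+1)/(\alpha+1)}$ if $\alpha>0$ and
$\kappa(\sigma)=1/\sigma$ if $\alpha=0$. Differentiation gives
\begin{equation}\label{grad}
\nabla L(\theta)=-\frac{\kappa(\sigma)}{n}\sum_{i=1}^n
\begin{pmatrix}\phi_1(r_i)x_i\\ \phi_2(r_i)\end{pmatrix},\qquad
\phi_1(z)=ze^{-\alpha z^2/2},\quad
\phi_2(z)=\Big(z^2-\frac1{\alpha+1}\Big)e^{-\alpha z^2/2}.
\end{equation}
The function $\phi_1$ is odd, $\phi_2$ is even, and
$\E\phi_1(Z_1)=\E\phi_2(Z_1)=0$. Both are bounded when $\alpha>0$.

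\subsection{Non-concave penalty functions}

We assume throughout the following part of Condition (C1) of CGJP. It covers
the $\ell_1$ penalty, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010).
\begin{enumerate}
\item[(C1)] On $[0,\infty)$ the function $p_\lambda$ is nondecreasing, concave
and of class $C^1$, and $p_\lambda'(0+)=\rho\lambda$ for a constant $\rho>0$.
\end{enumerate}

\subsection{The restricted estimation problem}

Let $\cS=\{1,\dots,s\}$ be the support of $\beta_0$, $\cN=\{s+1,\dots,p\}$ and
$\cA=\cS\cup\{p+1\}$, where the index $p+1$ refers to $\sigma$. Set
\[
d_n=\tfrac12\min_{j\in\cS}|\beta_{0j}|,\qquad d=\min\{d_n,\sigma_0/2\},\qquad
\eta=p_\lambda'(d_n),\qquad B_\delta=[-\delta,\delta]^{s+1}.
\]
For $u\in B_d$, indexed by $\cA$, let $\theta(u)$ be obtained from $\theta_0$
by adding $u$ to the coordinates in $\cA$. Define
\begin{gather*}
F(u)=Q(\theta(u)),\qquad g=\nabla L(\theta_0),\qquad
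H(u)=\nabla^2_{\cA\cA}L(\theta(u)),\qquad H=H(0),\\
D=\nabla^2_{\cN\cA}L(\theta_0),\qquad
K=\max_{u\in B_d}\ \max_{j\le p+1}
\big\|\nabla_u^2\,\partial_jL(\theta(u))\big\|_2 .
\end{gather*}
For a matrix, $\|\cdot\|_2$ is the spectral norm, while $\|\cdot\|_\infty$ and
$\|\cdot\|_{2,\infty}$ are the largest $\ell_1$ and $\ell_2$ norms of a row.

On $B_d$ we have $|\beta_j|\ge d_n$ for $j\in\cS$. So the penalty term of $F$
has a continuous gradient $p^*(u)$, whose last coordinate is zero and whose
other coordinates are at most $\eta$ in modulus. By Taylor's theorem,
\begin{equation}\label{taylor}
\begin{aligned}
\nabla F(u)&=g_\cA+Hu+p^*(u)+R_\cA(u),\\
\nabla_\cN L(\theta(u))&=g_\cN+Du+R_\cN(u),
\end{aligned}
\qquad\text{with }\|R(u)\|_\infty\le\tfrac12K\|u\|_2^2 .
\end{equation}
For $0<\delta\le d$ the function $F$ attains its minimum on the compact convex
set $B_\delta$, and every minimizer $\hu$ satisfies
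\begin{equation}\label{VI}
\nabla F(\hu)^T(v-\hu)\ge0\qquad\text{for all }v\in B_\delta .
\end{equation}
The estimator in each theorem below is
$\widehat\theta=(\widehat\beta,\widehat\sigma)=\theta(\hu)$.

\section{Asymptotic properties for the MNPRPE}

We begin with the passage from the cube to the whole parameter space. It
involves no second derivative of the penalty.

\begin{proposition}\label{local}
Let $\delta\in(0,d]$ be nonrandom. Consider the event that $H(u)$ is positive
definite on $B_\delta$ and that every minimizer $\hu$ of $F$ on $B_\delta$
satisfies
\begin{equation}\label{check}
\|\hu\|_\infty<\delta\qquad\text{and}\qquad
\|\nabla_\cN L(\theta(\hu))\|_\infty<\rho\lambda .
\end{equation}
Almost surely on this event, $\hu$ is unique and $\theta(\hu)$ is a strict
local minimizer of $Q$.
\end{proposition}

The regularity conditions of CGJP concern derivatives of $L$, which are random.
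We require them only on an event $\cE_n$, with nonrandom bounds. If they are
taken to hold surely, as in CGJP, then $\Pr(\cE_n)=1$. We keep the original
labels, and Remark \ref{compare} gives the exact correspondence.

\begin{enumerate}
\item[(A1)] The columns of $\X$ satisfy $\max_j\|x^{(j)}\|_2=O(\sqrt n)$.
\item[(A2)] There are $C\in(0,1)$, $\tau_1\in[0,1/2]$ and positive numbers
$b_s$ such that, on $\cE_n$, $H$ is positive definite and
\[
\|H^{-1}\|_\infty=O(b_s),\qquad
\|DH^{-1}\|_\infty\le\min\{C\rho\lambda/\eta,\ O(n^{\tau_1})\},\qquad K=O(1).
\]
The first bound in the minimum is $+\infty$ if $\eta=0$.
\item[(A3)] Let $s=O(n^{\tau_0})$, $\tau\in(0,1/2]$,
$\delta_n=n^{-\tau}\log n$ and $\tau^*=\min\{1/2,2\tau-\tau_0\}-\tau_1$. Then
$d_n\ge\delta_n$ and
\[
b_s=o\Big(\min\Big\{n^{1/2-\tau}\sqrt{\log n},\ \frac1{(s+1)\delta_n}\Big\}\Big),
\qquad \eta=o(\delta_n/b_s),\qquad \lambda\ge n^{-\tau^*}(\log n)^2 .
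\]
\end{enumerate}

The noise is controlled by two elementary bounds.

\begin{proposition}\label{noise}
Assume (A1). There is a constant $C_0$ such that
\begin{equation}\label{tail}
\Pr\big(|g_j|>C_0t/\sqrt n\big)\le2e^{-t^2}
\end{equation}
for $j\le p$ and $t>0$, and for $j=p+1$ and $0<t\le\sqrt n$. Moreover, for any
fixed function $w$ with $\E w(Z_1)=0$ and $\E w(Z_1)^2<\infty$,
\begin{equation}\label{second}
\Big\|\frac1n\sum_{i=1}^nw(Z_i)x_{i\cS}\Big\|_2=O_P(\sqrt{s/n}).
\end{equation}
\end{proposition}

\begin{theorem}[Theorem 8 of CGJP]\label{weak}
Assume (A1)--(A3). For all large $n$, with probability at least
\[
\Pr(\cE_n)-2\Big[\frac{s+1}{n}+(p-s)\exp\big(-n^{1-2\tau^*}\log n\big)\Big],
\]
$Q$ has a strict local minimizer $\widehat\theta$ such that
\begin{enumerate}
\item $\widehat\beta$ has support $\cS$;
\item $\|\widehat\beta-\beta_0\|_\infty$ and $|\widehat\sigma-\sigma_0|$ are at
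most $n^{-\tau}\log n$.
\end{enumerate}
\end{theorem}

The term in brackets tends to zero if $s=o(n)$ and $\log p=O(n^{1-2\tau^*})$.
For the oracle rates, (A2) and (A3) are replaced by the following conditions.

\begin{enumerate}
\item[(A2)$^*$] $\Pr(\cE_n)\to1$ and, on $\cE_n$, for a constant $c>0$,
\[
\min_{u\in B_d}\Lambda_{\min}(H(u))\ge c,\qquad \|D\|_{2,\infty}=O(1),\qquad
K=O(1),
\]
where $\Lambda_{\min}$ is the smallest eigenvalue.
\item[(A3)$^*$] $\eta=O(n^{-1/2})$ and
$d_n\gg\lambda\gg\max\{\sqrt{s/n},\sqrt{(\log p)/n}\}$.
\end{enumerate}

\begin{theorem}[Theorem 9 of CGJP]\label{strong}
Assume (A1), (A2)$^*$, (A3)$^*$ and $s=o(n)$. With probability tending to one,
$Q$ has a strict local minimizer $\widehat\theta$ such that
\begin{enumerate}
\item $\widehat\beta$ has support $\cS$;
\item $\|\widehat\beta-\beta_0\|_2=O_P(\sqrt{s/n})$ and
$|\widehat\sigma-\sigma_0|=O_P(n^{-1/2})$.
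\end{enumerate}
\end{theorem}

The limit law is normalized by the empirical second moment of the scores,
\[
\hV=\frac1n\sum_{i=1}^n\Psi_i\Psi_i^T,\qquad
\Psi_i=-\kappa(\sigma_0)
\begin{pmatrix}\phi_1(Z_i)x_{i\cS}\\ \phi_2(Z_i)\end{pmatrix},
\]
and it needs one more condition, in which $x_i^*=(x_{i\cS}^T,1)^T$.
\begin{enumerate}
\item[(A5)] On $\cE_n$, $\Lambda_{\min}(\hV)\ge c$ and
$\sum_{i=1}^n\big[x_i^{*T}(n\hV)^{-1}x_i^*\big]^{3/2}=o(1)$.
\end{enumerate}

\begin{theorem}[Theorem 10 of CGJP]\label{normal}
Assume the conditions of Theorem \ref{strong}, (A5) and $s=o(n^{1/3})$. Let
$A_n\in\R^{q\times(s+1)}$ be nonrandom matrices such that $A_nA_n^T$ tends to a
positive definite matrix $G$. The error $\hu=(\widehat\theta-\theta_0)_\cA$ of
the estimator of Theorem \ref{strong} satisfies
\begin{equation}\label{biased}
\sqrt n\,A_n\hV^{-1/2}\big(H\hu+p^*(\hu)\big)
\overset{L}{\longrightarrow}N_q(0,G).
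\end{equation}
In particular, if $\eta=o((sn)^{-1/2})$, then
\begin{equation}\label{unbiased}
\sqrt n\,A_n\hV^{-1/2}H\hu\overset{L}{\longrightarrow}N_q(0,G).
\end{equation}
\end{theorem}

\begin{remark}\label{compare}\normalfont
We give the symbols of CGJP the meaning they have in the proofs of that paper.
Thus $\X_\cS^{*T}\Sigma_\alpha\X_\cS^*$ is $nH$ and
$\X_\cS^{*T}\Sigma_\alpha^*\X_\cS^*$ is $n\hV$, the rows of $nD$ are rows of
$\X_\cN^{*T}\Sigma_\alpha\X_\cS^*$, the conditions on $\nabla^2\gamma_{j,\alpha}$
mean $K=O(1)$, and the rates in their Theorem 9 are in probability. The display
in their Theorem 10 has $\Sigma_\alpha^*$ in both factors; the statistic treated
in its proof is that of (\ref{unbiased}). Our assumptions then follow from the
printed ones, except at three places where we follow the original proofs.
\begin{enumerate}
\item[(i)] The printed (A3)$^*$ bounds $\lambda$ below by the \emph{minimum} of
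$\sqrt{s/n}$ and $n^{(\tau-1)/2}\sqrt{\log n}$. The proof uses both bounds, with
$\tau$ the exponent in $\log p=O(n^{\tau})$, and together they imply ours. With
the minimum the theorem is false.
\item[(ii)] The printed (A5) has $\eta=O((sn)^{-1/2})$, whereas the appeal to
Slutsky's lemma in the proof needs $o((sn)^{-1/2})$. Under the printed
condition (\ref{biased}) holds, but (\ref{unbiased}) can fail.
\item[(iii)] The printed (A3) compares the concavity of the penalty with the
maximum over a neighbourhood of $\Lambda_{\min}(H(u))$. The proof uses the
minimum, as in Condition 3 of Fan and Lv (2011). Of this clause we keep only
that $H$ is positive definite, which cannot be dispensed with.
\end{enumerate}
These claims are verified in Section \ref{examples}. The bounds of CGJP on the
local concavity of the penalty and on $\max_j\|x^{(j)}\|_\infty$, and their
moment conditions, are not assumed here.
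\end{remark}

\begin{remark}\normalfont
Two steps below have no counterpart in CGJP. The first concerns the rate of
$\widehat\sigma$. Their proof examines the boundary of a product of two balls
only where both constraints are active. We obtain $O_P(n^{-1/2}+s/n)$ from
(\ref{taylor}), and then show that (A2)$^*$ and (A3)$^*$ force $s=o(\sqrt n)$.
The second concerns $\hV$, which their proof treats as nonrandom. We account for
its randomness by using the symmetry of the errors.
\end{remark}

\section{Conclusions}

We have obtained the weak oracle property, the oracle rates and the asymptotic
normality of the MNPRPE from the inequality (\ref{VI}) and the expansion
(\ref{taylor}). A fixed point theorem can be avoided because the estimating
equations are a gradient, so that compactness already supplies their solution.
The proof of Theorem \ref{weak} uses only that the loss is a smooth function of
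$Y-\X\beta$ and $\sigma$, that $Y$ has a density, and the bound (\ref{tail}). It
therefore applies also to the density power divergence loss with normal errors.
As in CGJP, the results concern one local minimizer, and they do not say that a
given algorithm finds it.

\appendix
\section{Proof of the main results}

\subsection{Proof of Proposition \ref{local}}

Write $F(u;y)$ to show the dependence on the response vector. Since $\nabla_yF$
is continuous and $B_\delta$ is compact, $m(y)=\min_{u\in B_\delta}F(u;y)$ is
locally Lipschitz. Rademacher's theorem states that a locally Lipschitz function
on $\R^n$ is differentiable almost everywhere (Evans and Gariepy, 1992, Section
3.1). As $Y$ has a density, $m$ is almost surely differentiable at $Y$. For any
minimizer $\hu$, the nonnegative function $F(\hu;\cdot)-m$ vanishes at $Y$, so
$\nabla_yF(\hu;Y)=\nabla m(Y)$. The loss depends on $(y,\beta)$ only through
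$y-\X\beta$, and $\hu$ is interior. Hence
\[
\nabla_\cS L(\theta(\hu))=-\X_\cS^T\nabla m(Y),\qquad
\partial_\sigma L(\theta(\hu))=0 .
\]
The strictly convex function $u\mapsto L(\theta(u))$ thus has the same gradient
at all minimizers of $F$, so there is only one.

By (\ref{check}) and continuity, $|\partial_jL(\theta)|<p_\lambda'(|\beta_j|)$
for all $j\in\cN$ and all $\theta$ in a small cube centred at $\theta(\hu)$. For
such a $\theta$ with $\beta_\cN\ne0$, the function
$t\mapsto Q(\beta_\cS,t\beta_\cN,\sigma)$ has a positive derivative on $(0,1)$.
Therefore
\[
Q(\theta)\ge Q(\beta_\cS,0,\sigma)\ge F(\hu)
\]
near $\theta(\hu)$, and both are equalities only if $\theta=\theta(\hu)$.\done

\medskip
If the concavity of the penalty is dominated by the curvature of the loss, as
in Fan and Lv (2011), then $F$ is strictly convex and the first paragraph can be
omitted.

\subsection{Proof of Proposition \ref{noise}}

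By Hoeffding (1963), a sum of independent centred variables bounded in modulus
by $a_i$ exceeds $t(2\sum_ia_i^2)^{1/2}$ in modulus with probability at most
$2e^{-t^2}$. With (\ref{grad}) and (A1) this gives (\ref{tail}) for $\alpha>0$.
For $\alpha=0$ and $j\le p$, $g_j$ is centred normal with variance $O(1/n)$. For
$\alpha=0$ and $j=p+1$, use
$\Pr(|\chi_n^2-n|>2t\sqrt n+2t^2)\le2e^{-t^2}$ (Laurent and Massart, 2000, Lemma
1). Finally, the norm in (\ref{second}) has second moment
$n^{-2}\E w(Z_1)^2\sum_{j\in\cS}\|x^{(j)}\|_2^2=O(s/n)$.\done

\subsection{Proof of Theorem \ref{weak}}

Apply (\ref{tail}) with $t^2=\log n$ on $\cA$ and $t^2=n^{1-2\tau^*}\log n$ on
$\cN$. With the stated probability, $\cE_n$ occurs and
\[
\|g_\cA\|_\infty\le C_0n^{-1/2}\sqrt{\log n},\qquad
\|g_\cN\|_\infty\le C_0n^{-\tau^*}\sqrt{\log n}.
\]
All bounds below are uniform on this event. For large $n$ we have
$\delta_n\le d$. Let $\hu$ be any minimizer of $F$ on $B_{\delta_n}$, and
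evaluate $p^*$ and $R$ at $\hu$. By (\ref{taylor}), the Newton step is
\[
v=\hu-H^{-1}\nabla F(\hu)=-H^{-1}(g_\cA+p^*+R_\cA),
\]
and (A2) and (A3) give
\[
\|v\|_\infty=O(b_s)\big(n^{-1/2}\sqrt{\log n}+\eta+(s+1)\delta_n^2\big)
=o(\delta_n).
\]
So $v\in B_{\delta_n}$, and (\ref{VI}) yields
$\nabla F(\hu)^TH^{-1}\nabla F(\hu)\le0$. Hence $\nabla F(\hu)=0$ and $\hu=v$.
In particular $\|\hu\|_\infty=o(\delta_n)$ and
$\|R\|_\infty=o(n^{\tau_0-2\tau}(\log n)^2)$.

Substituting $\hu=v$ in the second line of (\ref{taylor}), we get
\[
\nabla_\cN L(\theta(\hu))=-DH^{-1}p^*
+\big[g_\cN+R_\cN-DH^{-1}(g_\cA+R_\cA)\big].
\]
The first term has $\ell_\infty$ norm at most $C\rho\lambda$. The bracket has
$\ell_\infty$ norm $o(n^{-\tau^*}(\log n)^2)=o(\lambda)$, because $\tau_1-1/2$
and $\tau_1+\tau_0-2\tau$ are both at most $-\tau^*$. Since $C<1$, (\ref{check})
holds for large $n$.

Each row of $H(u)-H$ has $\ell_2$ norm at most $K\|u\|_2$. Thus, for
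$u\in B_{\delta_n}$,
\begin{equation}\label{perturb}
\|H(u)-H\|_2\le(s+1)K\delta_n=o(1/b_s),\qquad\text{while}\qquad
\|H^{-1}\|_2\le\|H^{-1}\|_\infty=O(b_s).
\end{equation}
So $H(u)$ is positive definite and Proposition \ref{local} applies. The support
of $\widehat\beta$ is $\cS$ because $\delta_n\le d_n$.\done

\subsection{Proof of Theorem \ref{strong}}

Work on $\cE_n$ and let $\hu$ be any minimizer of $F$ on $B_d$. With $v=0$,
(\ref{VI}) and (A2)$^*$ give
\[
0\ge\nabla F(\hu)^T\hu\ge c\|\hu\|_2^2+(g_\cA+p^*)^T\hu .
\]
Hence, by Proposition \ref{noise},
\[
\|\hu\|_2\le c^{-1}\big(\|g_\cA\|_2+\sqrt s\,\eta\big)=O_P(\sqrt{s/n})=o_P(d),
\qquad \|R\|_\infty=O_P(s/n).
\]
By (\ref{taylor}) and a union bound in (\ref{tail}),
\[
\|\nabla_\cN L(\theta(\hu))\|_\infty
\le\|g_\cN\|_\infty+\|D\|_{2,\infty}\|\hu\|_2+\|R\|_\infty
=O_P\big(\sqrt{(\log p)/n}+\sqrt{s/n}\big)=o_P(\lambda).
\]
These bounds do not depend on the choice of $\hu$, so Proposition \ref{local}
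applies with probability tending to one. Only the rate of $\widehat\sigma$
remains.

The last coordinate of the equation $\nabla F(\hu)=0$ is
\[
H_{\sigma\sigma}(\widehat\sigma-\sigma_0)
=-g_{p+1}-H_{\sigma\cS}\,\hu_\cS-R_{p+1},\qquad H_{\sigma\sigma}\ge c .
\]
By (\ref{grad}), $H_{\sigma\cS}=n^{-1}\sum_iw(Z_i)x_{i\cS}^T$, where $w$ is a
fixed linear combination of the odd functions $\phi_1(z)$ and $z\phi_1'(z)$. So
(\ref{second}) gives $\widehat\sigma-\sigma_0=O_P(n^{-1/2}+s/n)$. It suffices to
show that $sd^2=O(1)$, for then $s^2/n=s\cdot o(d^2)=o(1)$.

Let $a\in\R^p$ equal $d$ on $\cS$ and $0$ on $\cN$. If $\alpha>0$, strong
convexity on $B_d$ and the boundedness of the loss give
\[
csd^2\le L(\beta_0+a,\sigma_0)+L(\beta_0-a,\sigma_0)-2L(\theta_0)
\le2\sigma_0^{-\alpha/(\alpha+1)} .
\]
If $\alpha=0$, then
\[
L(\beta_0+ta,t\sigma_0)+L(\beta_0-ta,t\sigma_0)
=2\log t+\frac{\|Z\|_2^2}{nt^2}+\text{const}.
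\]
Differentiating twice at $t=1$ and using (A2)$^*$ gives
$2csd^2\le6\|Z\|_2^2/n=O_P(1)$. Since $sd^2$ is nonrandom, it is bounded in both
cases.\done

\subsection{Proof of Theorem \ref{normal}}

With probability tending to one $\nabla F(\hu)=0$, that is,
$H\hu+p^*=-g_\cA-R_\cA$. Here
$\|R_\cA\|_2=O_P(s^{3/2}/n)=o_P(n^{-1/2})$. Let $\tV$ be $\hV$ with its
$(\cS,\sigma)$ and $(\sigma,\cS)$ blocks set to zero. Since $\phi_1\phi_2$ is
odd, (\ref{second}) gives $\|\hV-\tV\|_2=O_P(\sqrt{s/n})$. On $\cE_n$ both
matrices are at least $cI$, so the formula
$M^{-1/2}=\frac2\pi\int_0^\infty(M+t^2I)^{-1}dt$ gives
$\|\hV^{-1/2}-\tV^{-1/2}\|_2\le\frac12c^{-3/2}\|\hV-\tV\|_2$. As
$\sqrt n\|g_\cA\|_2=O_P(\sqrt s)$, the left side of (\ref{biased}) equals
$A_n\xi+o_P(1)$, where $\xi=-\sqrt n\,\tV^{-1/2}g_\cA$. The two blocks of $\xi$
are
\[
\xi_1=W^{-1/2}\sum_i\phi_1(Z_i)x_{i\cS},\qquad
\xi_2=\frac{\sum_i\phi_2(Z_i)}{(\sum_i\phi_2(Z_i)^2)^{1/2}},\qquad
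\text{where }W=\sum_i\phi_1(Z_i)^2x_{i\cS}x_{i\cS}^T .
\]
The matrix $W$ is almost surely invertible, because $\X_\cS$ has rank $s$ by
(A5). The central limit theorem and the law of large numbers give
$\xi_2\overset{L}{\to}N(0,1)$.

Put $\ell_i=x_{i\cS}^TW^{-1}x_{i\cS}$. A positive semidefinite matrix with two
diagonal blocks is at most twice its block diagonal part. So $\hV\preceq2\tV$,
and (A5) gives $\sum_i\ell_i^{3/2}=o(1)$ on $\cE_n$. If $\alpha>0$, then $\phi_1$
is bounded and
\begin{equation}\label{small}
\max_i\phi_1(Z_i)^2\ell_i=o_P(1).
\end{equation}
We check (\ref{small}) for $\alpha=0$ at the end.

Fix $t\in\R^q$ and split the bounded vector $A_n^Tt$ as
$(a_1,a_2)\in\R^s\times\R$. Condition on $|Z_1|,\dots,|Z_n|$. This fixes $W$ and
$\xi_2$, and $a_1^T\xi_1=\sum_ic_i\operatorname{sgn}(Z_i)$ is a sum of
independent fair signs with weights
$c_i=|\phi_1(Z_i)|\,a_1^TW^{-1/2}x_{i\cS}$. We have
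$\sum_ic_i^2=\|a_1\|_2^2$ and $c_i^2\le\|a_1\|_2^2\,\phi_1(Z_i)^2\ell_i$. Hence
$\E\sum_ic_i^4\to0$, by (\ref{small}) and bounded convergence. Since
$|\cos x-e^{-x^2/2}|\le x^4$,
\[
\E\,e^{\mathrm{i}t^TA_n\xi}
=\E\Big[e^{\mathrm{i}a_2\xi_2}\prod_i\cos c_i\Big]
=e^{-\|a_1\|_2^2/2}\,\E\,e^{\mathrm{i}a_2\xi_2}+o(1)
\longrightarrow e^{-t^TGt/2}.
\]
The last step uses that characteristic functions converge uniformly on bounded
sets. This proves (\ref{biased}), and (\ref{unbiased}) follows from
$\|p^*\|_2\le\sqrt s\,\eta$.

Finally let $\alpha=0$, $W_0=\E W=\X_\cS^T\X_\cS$ and
$h_i=x_{i\cS}^TW_0^{-1}x_{i\cS}$. The function
$f(M)=\sum_i(x_{i\cS}^TM^{-1}x_{i\cS})^{3/2}$ is convex and nonincreasing on
positive definite matrices, because $x^TM^{-1}x=\sup_z(2z^Tx-z^TMz)$. Once
$\Pr(\cE_n)\ge1/2$ we have $\E[W\mid\cE_n]\preceq2W_0$, and Jensen's inequality
gives $f(2W_0)\le\E[f(W)\mid\cE_n]=o(1)$. Thus $\sum_ih_i^2\to0$. The squared
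Frobenius norm of $W_0^{-1/2}WW_0^{-1/2}-I$ has mean $2\sum_ih_i^2$, so with
probability tending to one $\ell_i\le2h_i$ for all $i$. Now (\ref{small})
follows from $\E\max_i(Z_i^2h_i)^2\le3\sum_ih_i^2$.\done

\subsection{Verification of Remark \ref{compare}}\label{examples}

This section is not used in the proofs above. For (i) and (ii), take $\alpha>0$,
$s=1$, $x^{(1)}=(1,\dots,1)^T$ and a small fixed $\beta_{01}>0$. With
$k=\lfloor\log n\rfloor$, add $k$ inactive columns, equal to $\sqrt k$ on
disjoint sets of $\lfloor n/k\rfloor$ observations and to zero elsewhere. They
may be repeated so that $p>n$. Then (A1) holds. Also $K$ and $\|D\|_{2,\infty}$
are bounded, since $n^{-1}\sum_i|x_{ij}|\le1$ and any polynomial times
$e^{-\alpha z^2/2}$ is bounded. By the uniform law of large numbers, $H(u)$
converges uniformly on $B_d$ to a continuous limit that does not depend on
$\beta_{01}$ and equals
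$\sigma_0^{-1}\kappa(\sigma_0)\operatorname{diag}((\alpha+1)^{-3/2},2(\alpha+1)^{-5/2})$
at $u=0$. Likewise $\hV\to\operatorname{diag}(v_1,v_2)$ with $v_1,v_2>0$. So
(A2)$^*$ and (A5) hold if $\beta_{01}$ is small. Both penalties below are affine
on $[d_n,\infty)$ for large $n$, so the printed concavity condition holds too.

(i) Take the SCAD penalty. The $k$ distinct variables $\sqrt n\,g_j$, $j\in\cN$,
are independent and identically distributed, with a nondegenerate normal limit.
Hence $\sqrt n\|g_\cN\|_\infty\to\infty$ in probability. Choose $\lambda\to0$
with $\sqrt n\lambda\to\infty$ so slowly that
$\|g_\cN\|_\infty/\lambda\to\infty$ in probability. The printed (A3)$^*$ holds.
But if $u=O_P(n^{-1/2})$, then (\ref{taylor}) gives
$\|\nabla_\cN L(\theta(u))\|_\infty/\lambda\to\infty$ in probability. At a local
minimizer with $\beta_\cN=0$ this ratio is at most one.

(ii) Let $p_\lambda'$ be the maximum of the SCAD derivative and
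$\lambda\min\{\lambda,1\}$, which satisfies the whole of Condition (C1) of CGJP.
Take $\lambda=n^{-1/4}$. For large $n$ we have $\eta=n^{-1/2}$ and
$p^*=(n^{-1/2},0)^T$. By (\ref{biased}) with $A_n=I$, the statistic in
(\ref{unbiased}) has a normal limit with mean $(-v_1^{-1/2},0)^T\ne0$.

(iii) Suppose that (A2) and (A3) hold, except that $H$ is not positive definite.
Then $H$ has an eigenvalue at most $-1/\|H^{-1}\|_2$, and by (\ref{perturb})
$H(u)$ has a negative eigenvalue throughout $B_{\delta_n}$. The penalty is
concave there, so $F$ has no local minimizer in the interior of $B_{\delta_n}$.

\end{document}
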